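# Local Estimation of Ridge Expansions Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every log-concave predictor distribution on $\mathbf R^d$, a sum of $N$ ridge functions of smoothness $s$ is shown to be estimable at a point of halfspace depth $\tau$ with error $(d/n\tau)^{s/(2s+1)}$, up to a factor $(2N\log n)^{O(\log^2 2N)}$. The expansion need hold only on a convex neighborhood of the point. The proof rests on a dimension-free Nikolskii inequality for exponential sums. Dependence on $N$ is shown to be necessary.

*Key words and phrases.* Local estimation, projection pursuit, neural networks, log-concave measure, halfspace depth.

## 1. Introduction

Suppose that a regression function $f$ on $\mathbf R^d$ is wanted at one given point $x$. In high dimension the sample typically contains no predictor near $x$. This is so even when $x$ is the center of a ball on which the predictors are uniform, since the concentric ball of half the radius has probability $2^{-d}$. Jones [15] proposed to escape this difficulty by assuming a ridge expansion

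$$
f(x)=\sum_{i=1}^N c_i\,g_i(a_i^tx) \tag{1}
$$

and measuring closeness in one-dimensional projections. He designed a greedy algorithm on this principle and proved that it retains the usual rate of global approximation. His theorem does not say whether (1) makes the value $f(x)$ estimable from a sample of moderate size. That is the question treated here.

Let the predictor distribution $P$ be log-concave, with second moment at most 1 in each direction. Let $\tau(x)$ be the least probability of a halfspace containing $x$. For profiles $g_i$ of smoothness $s$ we construct, from $n$ observations, an expansion $\hat f$ which with high probability satisfies

$$
|\hat f(x)-f(x)|\le (2N\log n)^{C\log^2(2N)}\Big(\frac{d}{n\,\tau(x)}\Big)^{s/(2s+1)} \tag{2}
$$

simultaneously for all $x$ with $\tau(x)\ge d/n$. The directions are unknown and may be arbitrarily close together, $N$ may exceed $d$, and the estimator does not use $P$. Up to logarithms, the rate is that of one-dimensional regression, and the required sample size is linear in $d$ and quasipolynomial in $N$. At the center of the ball, $\tau=1/2$.

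The main step is an inequality of independent interest. For every log-concave $P$ in every dimension, and every sum $F$ of $M$ exponentials with arbitrary complex frequencies,

$$
|F(x)|^2\le \frac{e^{C\log^3(2M)}}{\tau(x)}\int |F|^2\,dP. \tag{3}
$$

The dependence on $\tau(x)$ is sharp, up to a logarithm, for every $P$ and $x$.

Section 2 reviews earlier results and Section 3 describes the setting. Sections 4–6 prove (3) and (2). Section 7 shows that the hypothesis customary in greedy approximation, that $f$ lies in the convex hull of ridge functions, is too weak to give (2).

## 2. Previous work on ridge estimation and pointwise inequalities

**Example 1.** In projection pursuit regression [12] the $g_i$ are unknown smooth functions. Chen [6] obtained a rate in $L_2$ whose exponent is free of $d$, under geometric restrictions on the directions. One may also regard (1) as a general function of $\min(N,d)$ unknown linear forms. For that larger class the exponent of the pointwise rate is at best $s/(2s+\min(N,d))$; see [22] for recent lower bounds. Some restriction on the point $x$ is unavoidable, since uniform recovery of even one ridge function on the whole cube suffers from the curse of dimensionality [8].

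**Example 2.** In a network with one hidden layer the $g_i$ are translates and dilates of one activation function. A bound on the weights gives approximation in $L_2(P)$ at a dimension-free rate [1, 14], however many nodes the target has. For uniform error there are negative results, both for infinitely wide networks with bounded weights [19] and for networks with two or more hidden layers [2].

For exponential sums in one variable, bounds like (3) with constants polynomial in $M$ are well developed; see [11, 25] and their references. In several variables, [13] gives the constant $M^{O(d)}$ for the supremum over a cube. The Turán–Nazarov inequality [21], applied along lines, gives constants exponential in $M$ on any convex body [4]. The earlier bounds known to us for general log-concave $P$ are all exponential in $M$ or in $d$.

The closest result is due to Vybíral [24, Theorem 7]. For real frequencies he proved that $|F(0)|^2\le M\,E|F(U-U')|^2$ when $U,U'$ are independent and identically distributed. This settles the center of a normal distribution, and it is our Lemma 2. The uniform distribution on a convex body, however, is never the law of such a difference. We bridge the gap with a martingale whose increments are conditionally of this form and which comes close to a symmetric log-concave law in $O(\log d)$ steps. It is a localization scheme in the sense of [7]. The idea of forcing localization through a growing Gaussian factor comes from Eldan [10].

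## 3. A measure of local information and its motivation

Fix $s\ge1$ and put $m=\lceil s\rceil$. Let $\mathbf G$ consist of the 1-Lipschitz functions $g$ on $\mathbf R$ with $|g(0)|\le1$ and $|\Delta_u^m g|\le |u|^s$ for all $u$, where $\Delta^m_u$ is the $m$th difference with step $u$. Let $\mathcal F_N$ be the class of expansions (1) with

$$
|a_i|=1,\qquad g_i\in\mathbf G,\qquad \sum|c_i|\le1 .
$$

After rescaling the response, the case $s=1$ covers Example 2 with any Lipschitz activation, including the logistic function and the rectifier.

The letters $C,c$ denote positive constants which depend at most on $s$ and may change from line to line. Log-concave distributions are assumed to have densities. A distribution is *isotropic* if it has mean 0 and identity covariance. In Sections 5 and 6 we fix the scale by assuming, for $X\sim P$, that

$$
E(a^tX)^2\le1\quad\text{for all unit vectors }a. \tag{4}
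$$

One motive for local methods in [15] is that a short expansion may be valid near $x$ and nowhere else. We therefore fix a closed convex set $\Omega$, possibly $\mathbf R^d$, and use only predictors in $\Omega$. Put

$$
\|f\|^2=\int_\Omega |f|^2dP,\qquad
\tau(x)=\inf\{P(\Omega\cap H): H\text{ a closed halfspace containing }x\}.
$$

For $\Omega=\mathbf R^d$ this is Tukey's depth [23]. It is a natural measure of information, because a single ridge function can be supported on a halfspace and is then seen only by the predictors lying there. If $P$ is symmetric and $\Omega$ is an intersection of slabs $|a^ty|\le\varepsilon$, as in [15], then $\tau(0)=P(\Omega)/2$. Conditioning on such a set destroys normality but preserves log-concavity. Thus general log-concave laws arise even from normal predictors.

Call a density $q$ *$\kappa$-uniformly log-concave* if $e^{\kappa|y|^2/2}q(y)$ is log-concave. We use three standard facts; see [3] for the first two and [20, Section 5] for the third.

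- **(F1)** Marginals of log-concave functions are log-concave.
- **(F2)** If $Z\in\mathbf R^d$ is $\kappa$-uniformly log-concave, then $E|Z-EZ|^2\le d/\kappa$.
- **(F3)** If $Z\in\mathbf R$ is log-concave and $EZ^2\le1$, then $\Pr(|Z|>u)\le Ce^{-cu}$. If $Z$ is isotropic, its density is at most 1 and $\Pr(Z\ge0)\ge1/e$.

The first lemma reduces an arbitrary point to a mean. It is a form of the relation between halfspace depth and the zonoid depth of [18].

**Lemma 1.** *If $P$ is log-concave and $\tau=\tau(x)>0$, there is a log-concave probability $Q\le \tau^{-1}P|_\Omega$ with mean $x$. Under (4), $\int(a^ty)^2dQ\le C\log^2(e/\tau)$ for all unit vectors $a$.*

*Proof.* The convex function $\Phi(v)=\int_\Omega(1+v^t(y-x))_+\,dP(y)$ is differentiable, since hyperplanes have measure zero. Also

$$
\Phi(v)\ge|v|\min_{|a|=1}\int_\Omega(a^t(y-x))_+\,dP(y),
$$

and the minimum is positive because $\tau>0$. Hence $\Phi$ has a minimizer $v$. Put $H=\{y:1+v^t(y-x)\ge0\}$. The equation $\nabla\Phi(v)=0$ says that $Q=P(\,\cdot\mid\Omega\cap H)$ has mean $x$. Since $x\in H$, we have $P(\Omega\cap H)\ge\tau$. The last assertion follows by integrating $Q(|a^ty|>u)\le\min(1,Ce^{-cu}/\tau)$. □

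## 4. The midpoint process and the inequality for exponential sums

The *rank* of a continuous function $F:\mathbf R^d\to\mathbf C$ is the dimension of the span of its translates. A sum of $M$ exponentials has rank at most $M$, and affine changes of variable do not increase rank. Throughout this section $F$ has rank at most $M$, and constants are absolute.

**Lemma 2** (after [24]). *If $U,U'$ are independent and identically distributed, then for every $z$,*

$$
|F(z)|^2\le M\,E|F(z+U-U')|^2 .
$$

*Proof.* Take independent copies $U_1,\dots,U_k$. The matrix $H_{ij}=F(z+U_i-U_j)$ has rank at most $M$, so $|\operatorname{tr}H|^2\le M\sum|H_{ij}|^2$. Taking expectations gives

$$
k^2|F(z)|^2\le Mk|F(z)|^2+Mk(k-1)E|F(z+U-U')|^2 .
$$

Divide by $k^2$ and let $k\to\infty$. □

Fix $r>0$ and put $r'=r(1+1/d)$. Let $\zeta$, independent of all other variables, have independent coordinates with the triangular density $(r'-|u|)_+/r'^2$. Note that $|\zeta|\le2r\sqrt d$.

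**Lemma 3.** *If $E|\xi|^2\le r^2/(2d^2)$, then $|F(z)|^2\le15M\,E|F(z+\xi+\zeta)|^2$.*

*Proof.* Let $U,U'$ be independent and uniform on $[0,r]^d$, so that $U-U'$ has density $\prod_i(r-|u_i|)_+/r^2$. With probability at least $1/2$ we have $|\xi|\le r/d$, and then $r'-|u_i-\xi_i|\ge r-|u_i|$ for all $i$. Hence the density of $\xi+\zeta$ is at least $\frac12(r/r')^{2d}\ge1/(2e^2)>1/15$ times that of $U-U'$. Apply Lemma 2. □

The next lemma is the main step.

**Lemma 4.** *Let $Z,Z'$ be independent with the same $\kappa$-uniformly log-concave density, and let $J\ge1$ be an integer with $2^J\kappa\ge4d^3/r^2$. Then $(Z+Z')/2$ is $2\kappa$-uniformly log-concave, and*

$$
E\Big|F\Big(\frac{Z+Z'}2\Big)\Big|^2\le15M^J\,E|F(Z+\zeta)|^2 .
$$

*Proof.* Write the density as $q(y)=e^{-\kappa|y|^2/2}q^\circ(y)$, with $q^\circ$ log-concave. The joint density of $W=(Z+Z')/2$ and $\xi=(Z-Z')/2$ is

$$
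2^d\,e^{-\kappa|w|^2}e^{-\kappa|\xi|^2}\,q^\circ(w+\xi)\,q^\circ(w-\xi).
$$

By (F1), $W$ is $2\kappa$-uniformly log-concave. Let $q^w$ be the conditional density of $Z=W+\xi$ given $W=w$. The same formula shows that $q^w$ is $2\kappa$-uniformly log-concave and symmetric about $w$. Averaging $q^W$ over $W$ returns $q$.

Now iterate. Put $q_0=q$. Given $q_j$, let $W_{j+1}$ be the midpoint of two independent draws from $q_j$, and put $q_{j+1}=q_j^{W_{j+1}}$. For $j\ge1$ the random density $q_j$ is symmetric about $W_j$ and $2^j\kappa$-uniformly log-concave, and $Eq_j=q$.

By this symmetry, for $j\ge1$ the two draws from $q_j$ can be written as $W_j+\xi$ and $W_j-\xi'$, with $\xi,\xi'$ conditionally independent and identically distributed. Thus $W_{j+1}=W_j+\xi/2-\xi'/2$. Lemma 2, applied conditionally on $q_j$, gives

$$
E|F(W_j)|^2\le M\,E|F(W_{j+1})|^2,\qquad 1\le j<J .
$$

Finally draw $W_J+\xi$ from $q_J$. Its unconditional density is $q$. By (F2),

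$$
E(|\xi|^2\mid q_J)\le d/(2^J\kappa)\le r^2/(4d^2).
$$

Lemma 3, applied conditionally on $q_J$, gives $E|F(W_J)|^2\le15M\,E|F(Z+\zeta)|^2$. Since $W_1$ is distributed as $(Z+Z')/2$, the result follows. □

A slight contraction makes room for the added noise. Put $\theta=1-1/(2d)$.

**Lemma 5.** *Let $X$ have an isotropic log-concave density $p$. If $|v|\le1/(8d)$, the density of $\theta X+v$ is at most $40p$.*

*Proof.* Let $p_*=\sup p$. Integrating $p((y+y_0)/2)\ge\sqrt{p(y)p(y_0)}$ over $y$ gives $\sqrt{p_*}\int\sqrt p\le2^d$. The complement of the convex set $\mathcal C=\{p\ge20^{-2d}p_*\}$ therefore has probability at most $20^{-d}2^d\le1/10$.

Put $u=2dv$, so that $|u|\le1/4$. By (F3), each closed halfspace containing $u$ has probability at least $1/e-1/4>1/10$. By separation, $u\in\mathcal C$. At $y=\theta z+v=\theta z+(1-\theta)u$ we now have

$$
p(y)\ge p(z)^\theta p(u)^{1-\theta}\ge p(z)\,(p(u)/p_*)^{1/(2d)}\ge p(z)/20 .
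$$

The density of $\theta X+v$ at $y$ is $\theta^{-d}p(z)\le2p(z)$. □

**Theorem 1.** *Let $X$ have a log-concave distribution $P$ on $\mathbf R^d$, and let $F$ have rank at most $M$. With $\Gamma(M,d)=(2M)^{C\log^2(2d)}$,*

$$
|F(EX)|^2\le\Gamma(M,d)\,E|F(X)|^2, \tag{5}
$$

$$
|F(x)|^2\le\Gamma(M,d)\,\|F\|^2/\tau(x)\qquad\text{whenever }\tau(x)>0. \tag{6}
$$

*If $X$ is symmetric about its mean, (5) holds with the constant $(2M)^{C\log(2d)}$. In each statement $d$ may be replaced by $\min(d,2M)$.*

*Proof.* For (5) we may take $X$ isotropic, with density $p$. Set

$$
r=(2d)^{-C_0},\qquad \kappa=\frac{r^2}{8d^3},\qquad J=\Big\lceil\log_2\frac{32d^6}{r^4}\Big\rceil ,
$$

with the absolute constant $C_0$ so large that $2(J+1)r\sqrt d\le1/(8d)$ for all $d$. Then $J\le C\log(2d)$ and $2^J\kappa\ge4d^3/r^2$.

Let $\chi(y)=e^{-\kappa|y|^2/2}$, and let $Z$ have density proportional to $\chi p$. Since $E(1-\chi(X))\le\kappa d/2\le1/2$, this density is at most $2p$. By isotropy and the Cauchy–Schwarz inequality,

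$$
|EZ|^2\le4\,|E(1-\chi(X))X|^2\le4E(1-\chi(X))^2\le2\kappa d=r^2/(4d^2).
$$

Let $S_j$ be the average of $2^j$ independent copies of $Z$. By Lemma 4 it is $2^j\kappa$-uniformly log-concave, so (F2) gives $E|S_J|^2\le r^2/(2d^2)$.

Apply Lemma 3 to $F(\theta\,\cdot)$ with $z=0$ and $\xi=S_J$. Then apply Lemma 4 to translates of this function, passing from $S_J$ to $S_{J-1}$ and so on down to $S_0=Z$. With independent copies $\zeta_j$ of $\zeta$, the result is

$$
|F(0)|^2\le15M(15M^J)^J\,E\big|F\big(\theta Z+\theta(\zeta_0+\dots+\zeta_J)\big)\big|^2 .
$$

The noise has length at most $1/(8d)$. By Lemma 5 the last expectation is at most $80E|F(X)|^2$, which proves (5).

If $X$ is symmetric, so is $Z$. Lemma 2 then gives $|F(0)|^2\le M\,E|F(\theta S_1)|^2$, and one application of Lemma 4 suffices.

The span of the translates of $F$ carries a continuous finite-dimensional representation of $\mathbf R^d$. Hence $F$ is smooth and its directional derivatives lie in that span. The real linear map $v\mapsto\partial_vF$ has rank at most $2M$, so $F$ depends on at most $2M$ linear forms. By (F1) we may pass to their joint distribution, which replaces $d$ by $\min(d,2M)$. Finally, (6) is (5) applied to the measure $Q$ of Lemma 1. □

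To see that the factor $1/\tau$ is nearly sharp, let $\Omega=\mathbf R^d$ and $\tau=\tau(x)>0$. Choose a unit vector $a$ for which $Z=a^t(X-x)$ has $\Pr(Z\ge0)=\tau$. The survival function of $Z$ is log-concave, so $\Pr(Z\ge u)\le\min(1,\tau e^{-\lambda u})$ for some $\lambda>0$ and all $u$. Hence $Ee^{\beta\lambda Z}\le\tau^\beta/(1-\beta)$ for $0<\beta<1$. Take $\beta=1-1/\log(e/\tau)$. The rank-one function $F(y)=e^{\beta\lambda a^t(y-x)/2}$ then has $F(x)=1$ and $\|F\|^2\le e\tau\log(e/\tau)$.

## 5. The inequality for ridge expansions

A ridge expansion resolved to bandwidth $h$ has about $N/h$ frequencies. Direct use of Theorem 1 would raise $1/h$ to a high power. We avoid this by applying the theorem within frequency windows, each of which meets few of the frequencies.

Let $k\ge2$ be an integer and put $\rho=1/(8d(m+2))$. Let $T\in\mathbf R^d$ have independent coordinates with density proportional to $(\sin u/u)^{2k}$, and set $V=\rho T/(2\sqrt d)$. The density of $V$ is $\phi^2$, where $\phi$ is real and integrable and $\hat\phi$ vanishes outside the ball of radius $B=2kd/\rho$. The characteristic function of $V$ therefore vanishes outside the ball of radius $2B$. Since $\sin u/u\ge5/6$ on $[-1,1]$, we have $\Pr(|T_1|>2)\le2(3/5)^{2k}$, and so

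$$
\Pr(|V|>\rho)\le2de^{-k}. \tag{7}
$$

Below, $V,V',V''$ are independent copies, independent of all other variables.

**Lemma 6.** *Let $F(y)=\sum_\xi c_\xi e^{i\xi^ty}$ have at most $M_1$ frequencies $\xi\in\mathbf R^d$, at most $M_2$ of which lie in any ball of radius $B$. If $Z$ is log-concave with mean 0, then*

$$
|F(0)|^2\le M_1\,\Gamma(M_2,d)\,E|F(Z+V-V')|^2 .
$$

*Proof.* For each $\omega\in\mathbf R^d$ the function

$$
F_\omega(y)=\int F(y+v)\phi(v)e^{-i\omega^tv}dv=\sum_\xi c_\xi\,\hat\phi(\omega-\xi)\,e^{i\xi^ty}
$$

has rank at most $M_2$. By (5), $|F_\omega(y)|^2\le\Gamma(M_2,d)E|F_\omega(y+Z)|^2$. Plancherel's identity gives $(2\pi)^{-d}\int|F_\omega(y)|^2d\omega=E|F(y+V)|^2$. Integrating over $\omega$, we obtain

$$
E|F(y+V)|^2\le\Gamma(M_2,d)\,E|F(y+Z+V)|^2 .
$$

Put $y=-V'$, average, and use Lemma 2. □

**Theorem 2.** *Let $P$ be log-concave and satisfy (4). If $f\in\mathcal F_N$, $0<h\le1$ and $\tau=\tau(x)>0$, then*

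$$
f(x)^2\le\Big(2N\log\frac e{h\tau}\Big)^{C\log^2(2d_*)}\Big(\frac{\|f\|^2}{h\tau}+h^{2s}\Big),\qquad d_*=\min(d,N).
$$

*Proof.* We first show, for isotropic log-concave $X$ and $d\le N$, that

$$
f(0)^2\le(2N\log(e/h))^{C\log^2(2d)}\big(h^{-1}Ef(X)^2+h^{2s}\big). \tag{8}
$$

Take $k=\lceil(2s+1)\log(e/h)\rceil$, so that $e^{-k}\le h^{2s+1}$. By (F3), choose $2\le L\le CkN$ with $\Pr(\max_i|a_i^tX|>L-1)\le e^{-k}$. Replace each $g_i$ by the $2L$-periodic extension of its restriction to $[-L,L)$, and call the resulting expansion $\tilde f$. Then $|\tilde f|\le2L$, and $\tilde f(y)=f(y)$ when $\max_i|a_i^ty|<L$. Define

$$
F(y)=\sum_{j=1}^m(-1)^{j+1}\binom mj E\tilde f(y+jhV'').
$$

The $j$th average multiplies the Fourier coefficient at frequency $\xi$ by the characteristic function of $V$ at $jh\xi$. Hence $F$ is a finite exponential sum, with frequencies $\pi la_i/L$, $l\in\mathbf Z$, of length at most $2B/h$. Lemma 6 applies with $M_1\le M/h$ and $M_2\le M$, where

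$$
M=N\lceil1+2BL\rceil\le(2Nk)^C .
$$

We have $F(0)-f(0)=(-1)^{m+1}E\Delta^m_{hV}\tilde f(0)$. When $|V|\le\rho$, this difference involves only points at which $\tilde f=f$. By (7),

$$
|F(0)-f(0)|\le h^s+2^{m+2}Ld\,e^{-k}. \tag{9}
$$

Lemma 6 with $Z=\theta X$, followed by Jensen's inequality, gives

$$
F(0)^2\le\frac{4^mM\,\Gamma(M,d)}h\,\max_{1\le j\le m}E\tilde f(\theta X+V-V'+jhV'')^2. \tag{10}
$$

Outside an event of probability $7de^{-k}$, the vectors $V,V',V''$ have length at most $\rho$ and $\max_i|a_i^tX|\le L-1$. The shift in (10) then has length at most $1/(8d)$, and $\tilde f=f$ at the displayed point. By Lemma 5, each expectation in (10) is at most $40Ef(X)^2+28dL^2e^{-k}$. Together with (9), this proves (8).

In general, take $Q$ from Lemma 1 and project it onto the span of the $a_i$, which has dimension at most $d_*$. Let $\Sigma$ be the covariance of the projection. By Lemma 1, both $|x|$ and the operator norm of $\Sigma^{1/2}$ are at most $\lambda=C\log(e/\tau)$, where we take $\lambda\ge1$. Hence $(2\lambda)^{-s}f(x+\Sigma^{1/2}z)$ belongs to $\mathcal F_N$ as a function of $z$ in that span. Apply (8) to this function and the standardized projection of $Q$, and use $\int f^2dQ\le\|f\|^2/\tau$. □

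Half the difference of two members of $\mathcal F_N$ lies in $\mathcal F_{2N}$. Theorem 2 therefore converts the mean squared error of any $N$-term fit to an $N$-term target into a pointwise error, whatever the training method. To obtain the one-dimensional rate we use a fit designed for the purpose.

## 6. The local estimator and its convergence

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$, where $n\ge\max(N,d,3)$ and

$$
Y=f_*(X)+\epsilon,\qquad E(e^{\lambda\epsilon}\mid X)\le e^{\lambda^2/2}\quad(\lambda\in\mathbf R).
$$

Assume that $|f_*-f|\le\delta$ on $\Omega$ for some $f\in\mathcal F_N$. Nothing is assumed about $f_*$ outside $\Omega$. The quantities $s,N,\delta,\Omega$ are given. The distribution $P$ is unknown, log-concave, and satisfies (4). Write

$$
\nu=d/n+\delta^2,\qquad\Lambda=(2N\log n)^{C\log^2(2d_*)},
$$

where the constant in $\Lambda$ may increase from line to line.

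For a list $A$ of $2N$ unit vectors, let $\mathcal F(A)$ consist of the members of $\mathcal F_{2N}$ with these directions. This class is convex and symmetric. Choose $n^{-2}$-nets of the unit sphere and of the ball of radius $n$, each with at most $(3n^3)^d$ points. A *pair* $(A,z)$ consists of $2N$ directions from the first net and a point from the second. Let $D$ be the least integer such that $e^D$ is at least $2n$ times the number of pairs. Then $D\le CNd\log n$. Put $b=\sqrt{2D}+\delta\sqrt n$.

For each pair, choose weights $w=w^{A,z}\in\mathbf R^n$, with $w_j=0$ when $X_j\notin\Omega$, to minimize

$$
\mathcal R_{A,z}(w)=\sup_{u\in\mathcal F(A)}\Big|u(z)-\sum_jw_ju(X_j)\Big|+b|w| .
$$

Let $\hat f$ be any member of $\mathcal F_N$ such that

$$
\Big|\sum_jw_j^{A,z}\big(Y_j-\hat f(X_j)\big)\Big|\le b\,|w^{A,z}|\qquad\text{for all pairs }(A,z), \tag{11}
$$

and put $\hat f=0$ if there is none. Weights which balance worst-case bias against variance are familiar from [9, 16], and estimation over unions of convex classes is studied in [5]. The new point is that the minimum of $\mathcal R_{A,z}$ is small.

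**Lemma 7.** *With probability at least $1-1/n$, for every pair $(A,z)$ and every $x$ with $|x-z|\le n^{-2}$ and $\tau(x)\ge\nu$,*

$$
\min_w\mathcal R_{A,z}(w)\le\Lambda\,(\nu/\tau(x))^{s/(2s+1)} .
$$

*Proof.* Fix a pair. Among the eligible points $x$ it suffices to treat one whose depth $\tau$ is at least half the supremum of their depths. Put $h=(\nu/\tau)^{1/(2s+1)}\le1$, so that

$$
h^s=\sqrt{\nu/(h\tau)}\ge\sqrt\nu\ge\sqrt{d/n}.
$$

Lemma 1 gives $|z|\le C\log n$. If $n<8D$, then $h^s\ge(CN\log n)^{-1/2}$, and $w=0$ suffices because $|u(z)|\le1+|z|$. Assume that $n\ge8D$.

Let $S=\{y\in\Omega:\max_{a\in A}|a^ty|\le L\}$. By (F3) we may take $L=C\log n\ge1$ so that $\int_{\Omega\setminus S}u^2dP\le1/n$ for all $u\in\mathcal F(A)$. Theorem 2 and the Lipschitz property of $u$ give

$$
|u(z)|\le\alpha\|uI_S\|+\beta,\qquad\alpha=\Lambda(h\tau)^{-1/2},\quad\beta=\Lambda h^s,
$$

for all $u\in\mathcal F(A)$. Apply the minimax theorem to $u(z)-\int Ku\,dP$, with $K$ in the weakly compact ball of radius $\alpha$ in $L_2(P|_S)$. By the symmetry of $\mathcal F(A)$, we obtain a function $K$ vanishing off $S$ with

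$$
\|K\|\le\alpha,\qquad\sup_{u\in\mathcal F(A)}\Big|u(z)-\int Ku\,dP\Big|\le\beta .
$$

Form $8D$ disjoint blocks of $\ell=\lfloor n/(8D)\rfloor\ge n/(16D)$ observations. For one block put

$$
\mathcal E(u)=\ell^{-1}\sum K(X_j)u(X_j)-\int Ku\,dP .
$$

For any fixed function $u$ bounded by 1, $E|\mathcal E(u)|\le\alpha/\sqrt\ell$. For $y\in S$, $a\in A$ and $g\in\mathbf G$,

$$
g(a^ty)=g(-L)+\int_{-L}^Lg'(v)\,I(a^ty>v)\,dv,
$$

where $|g(-L)|\le2L$ and $|g'|\le1$. Summing over the $2N$ directions gives

$$
E\sup_{u\in\mathcal F(A)}|\mathcal E(u)|\le8NL\alpha/\sqrt\ell .
$$

Call the block good if this supremum is at most $64NL\alpha/\sqrt\ell$ and the block average of $K(X_j)^2$ is at most $8\alpha^2$. By Markov's inequality a block is good with probability at least $3/4$. By Hoeffding's inequality there are at least $4D$ good blocks, except with probability $e^{-D}$.

Put $w_j=K(X_j)/(4D\ell)$ on $4D$ good blocks and $w_j=0$ elsewhere. Then $|w|^2\le32\alpha^2/n$, and

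$$
\mathcal R_{A,z}(w)\le\beta+256NL\alpha\sqrt{D/n}+6\alpha b/\sqrt n .
$$

Since $D/n\le b^2/n\le CN\nu\log n$, the right side is at most $\Lambda h^s$. A union bound over the pairs completes the proof. □

**Theorem 3.** *Under the assumptions of this section, with probability at least $1-3/n$,*

$$
|\hat f(x)-f(x)|\le(2N\log n)^{C\log^2(2\min(d,N))}\Big(\frac{d/n+\delta^2}{\tau(x)}\Big)^{s/(2s+1)}
$$

*simultaneously for all $x$ with $\tau(x)\ge d/n+\delta^2$.*

*Proof.* The weights depend only on the predictors. For each pair, $|\sum w_j\epsilon_j|\le\sqrt{2D}\,|w|$ except with probability $2e^{-D}$. Also $|\sum w_j(f_*-f)(X_j)|\le\delta\sqrt n\,|w|$. So $f$ satisfies (11) with probability at least $1-1/n$. By (4) and Markov's inequality, $\sum|X_j|^2\le n^3$ with probability at least $1-1/n$. Assume these two events and that of Lemma 7.

The function $u=(\hat f-f)/2\in\mathcal F_{2N}$ satisfies $|\sum w_ju(X_j)|\le b|w|$ for the weights of every pair. Rounding its directions to the net gives a list $A$ and a function $\tilde u\in\mathcal F(A)$ with $|u(y)-\tilde u(y)|\le|y|/n^2$.

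If $\tau(x)\ge\nu\ge1/n$, Chebyshev's inequality gives $|x|\le\sqrt n$. Choose $z$ in the net within $n^{-2}$ of $x$, and let $w=w^{A,z}$. Then

$$
\Big|\sum w_j\tilde u(X_j)\Big|\le b|w|+n^{-1/2}|w|\le2b|w| ,
$$

so $|\tilde u(z)|\le2\mathcal R_{A,z}(w)$. Finally $|u(x)-\tilde u(z)|\le2/n$, and Lemma 7 gives the result. □

## 7. The number of terms cannot be left unrestricted

The following lower bound holds at the mean of every isotropic log-concave distribution, where the depth is at least $1/e$. We use the theorem of Klartag and Lehec [17] that an isotropic log-concave density on $\mathbf R^d$ is bounded by $C^d$.

**Theorem 4.** *Let $P$ be isotropic and log-concave on $\mathbf R^d$, with $d\ge2$ and $N\le e^d$. Let $Y=f(X)+\epsilon$ with independent standard normal errors. For every estimator based on $n$ observations there is an $f\in\mathcal F_N$ such that, with probability at least $1/4$,*

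$$
|\hat f(0)-f(0)|\ge c\min\big\{(N/n)^{s/(2s+1)},\ (\log2N)^{-s}\big\}.
$$

*Proof.* Put $h=\min\{(N/n)^{1/(2s+1)},\,c_1/\log2N\}$, with $c_1$ small. Let $\psi(u)=\int_1^2\cos(\lambda u)\,d\lambda$. Then $\psi(0)=1$, $|\psi(u)|\le\min(1,2/|u|)$ and $|\psi^{(j)}|\le2^j$. Take independent centered normal vectors $\gamma_i$ with covariance $I/d$, and set

$$
F(y)=\frac1N\sum_{i=1}^N\psi(\gamma_i^ty/h).
$$

For fixed $y$, each summand has mean between 0 and $e^{-|y|^2/(2dh^2)}$. Averaging over $X$ and the $\gamma_i$ therefore gives

$$
EF(X)^2\le Ee^{-|X|^2/(dh^2)}+N^{-1}E\psi(\gamma_1^tX/h)^2 .
$$

By (F3) and $\int\psi^2\le8$, the second term is at most $8hN^{-1}E|\gamma_1|^{-1}\le Ch/N$. The bound on the density gives $\Pr(|X|^2\le c_0hd)\le(\sqrt h/e)^d\le h/N$ for an absolute constant $c_0>0$. The first term is thus at most $h/N+e^{-c_0/h}\le2h/N$, if $c_1$ is small enough.

The profile $u\mapsto h^s\psi(|\gamma_i|u/h)$ lies in $2^m(1+|\gamma_i|)^s\,\mathbf G$, and $E(1+|\gamma_i|)^s\le C$. By Markov's inequality we can fix the $\gamma_i$ so that

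$$
\int F^2dP\le Ch/N\qquad\text{and}\qquad N^{-1}\sum(1+|\gamma_i|)^s\le C .
$$

For small $c$, the function $f=ch^sF$ then belongs to $\mathcal F_N$, and $f(0)=ch^s$. The Kullback–Leibler divergence between the samples under $f$ and under 0 is $\frac n2\int f^2dP\le Cc^2nh^{2s+1}/N\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two functions, the error is at least $f(0)/2$ with probability at least $1/4$. □

The exponent of $n$ in Theorem 3 is therefore optimal. Moreover, taking $N=n\le e^d$ shows that, over the convex hull of the admissible ridge functions, the error at the mean is at least $c(\log2n)^{-s}$.

## 8. Conclusions

Under any log-concave predictor distribution, a ridge expansion on a convex neighborhood can be estimated at a point as though about $n\tau(x)/d$ observations were available for a one-dimensional problem. The loss is quasipolynomial in the number of terms and polylogarithmic in $n$. No observation need be near the point. A bound on the coefficients alone, which suffices for global approximation, does not give such a guarantee.

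The shape assumption on $P$ cannot simply be dropped. The function $1-|y|^2$ has rank $d+2$ and vanishes on the unit sphere, while the origin has depth $1/2$ for the uniform distribution on that sphere.

Two questions remain. First, can $e^{C\log^3(2M)}$ in (3) be replaced by $(2M)^C$? Lemma 2 gives this at the center of a normal distribution, and a general proof would make the factor in (2) polynomial in $N\log n$. Second, our estimator searches a net of directions, and we make no claim that it is computationally efficient. It would be of interest to know when a greedy procedure can meet the constraints (11).

## References

[1] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[2] Berner, J., Grohs, P. and Voigtlaender, F. (2023). Learning ReLU networks to high uniform accuracy is intractable. *ICLR*. arXiv:2205.13531.

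[3] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[4] Brudnyi, A. and Yomdin, Y. (2013). Norming sets and related Remez-type inequalities. arXiv:1312.6050.

[5] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32** 552–576.

[6] Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Ann. Statist.* **19** 142–157.

[7] Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

[8] Doerr, B. and Mayer, S. (2019). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

[9] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

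[10] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

[11] Erdélyi, T., Musco, C. and Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.

[12] Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

[13] Gao, Y., Song, Z., Sun, B., Weinstein, O. and Zhang, R. Improved reconstruction for Fourier-sparse signals. arXiv:2205.00658.

[14] Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

[15] Jones, L. K. (2000). Local greedy approximation for nonlinear regression and neural network training. *Ann. Statist.* **28** 1379–1389.

[16] Jones, L. K. (2009). Local minimax learning of functions with best finite sample estimation error bounds: applications to ridge and lasso regression, boosting, tree learning, kernel machines, and inverse problems. *IEEE Trans. Inform. Theory* **55** 5700–5727.

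[17] Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**. arXiv:2412.15044.

[18] Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* **25** 1998–2017.

[19] Long, J., Han, J. and E, W. (2021). An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. arXiv:2104.07794.

[20] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[21] Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* **5** 663–717.

[22] Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

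[23] Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proc. International Congress of Mathematicians (Vancouver, 1974)* **2** 523–531.

[24] Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* **368** 107140. arXiv:1909.11726.

[25] Zhang, R. (2026). Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
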